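# Characterizing the Invariances That Identify Causal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) seeks the latent variables behind observations collected in several environments. Yao et al. (2025) showed that encoders which respect a known invariance and retain enough information recover the invariant latents. Their theorem assumes that every function of the remaining latents breaks the invariance. We determine when this assumption is true for distributional invariances. Such an invariance is checked against a space of test functions of an observed context, such as a label, a dose or the previous time step. If this space is infinite-dimensional, then in a generic smooth causal model all invariant measurable encoders compute one common function of the invariant block. Two unpaired environments suffice, for any causal graph and any intervention targets, even with different mixing functions. If the space is finite-dimensional, the assumption fails on an open dense set of models. For $L$ contexts with random mechanisms, we prove approximate identification at a rate in $L$ that is optimal for mean matching up to logarithms.

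## 1 Introduction

Causal representation learning models high-dimensional data as a nonlinear image of a few causally related variables. Many of its identifiability results compare data sets that agree on part of the latent system. Yao et al. (2025, Thm. 3.1) condensed this pattern into one statement: smooth encoders satisfying an invariance constraint and a sufficiency constraint identify each invariant block up to a diffeomorphism. The statement has three demanding hypotheses.

- **(H1)** Every smooth function that depends on a latent outside the block violates the invariance (their Defn. 2.1(ii)).
- **(H2)** The selected code retains all information about the true, unobserved block.
- **(H3)** The size of each block, and the environments that share it, are known.

Hypothesis (H1) is already half of the conclusion. It can be verified for paired views (von Kügelgen et al., 2021). For distributional invariances under nonparametric mixing, versions of it are still assumed in recent work (Kong et al., 2022; Huang et al., 2026; Timilsina et al., 2026).

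This paper decides (H1) for a family that contains marginal, transition and label-conditional invariance (Table 1). Our contributions are the following.

- We prove block-identifiability without (H1)–(H3) for generic models, whenever the invariance involves infinitely many test functions (Theorem 3.1). The codes of different environments are also *aligned*, although no samples are paired.
- We show that the condition is exact. With finitely many test functions, (H1) is generically false (Theorem 3.2).
- We give a stable version for finitely many contexts, approximate invariance and finite samples, with a lower bound on the number of contexts needed (Theorem 3.4 and Corollary 3.5).

| Category | Context $w$ | Matched across environments | $\dim\mathcal T$ | Generic exact identification |
|---|---|---|---|---|
| Unpaired multiview CRL | real covariate | law or mean of code given $w$ | $\infty$ | yes |
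| Temporal CRL | previous state | transition law of code | $\infty$ | yes |
| Domain generalization | real label | law of label given code | $\infty$ | yes |
| Domain generalization | real label | mean of label given code | $2$ | no |
| Domain generalization | one of $L$ classes | class-conditional law of code | $L$ | no |
| Interventional CRL | none | marginal law of code | $1$ | no |

*Table 1: Invariances covered by the theory. The test space $\mathcal T$ is introduced in Definition 2.3.*

## 2 Problem Setting

**Notation.** Write $[N]=\{1,\dots,N\}$ and $\mathcal Z=(0,1)^N$. For $A\subseteq[N]$, $z_A$ is the corresponding subvector, and the operator $\Pi_A$ averages a function on $\mathcal Z$ over the coordinates outside $A$. Null sets and $L^p$ norms on $\mathcal Z$ refer to Lebesgue measure.

**Definition 2.1 (Design and invariant blocks).** A *design* consists of a directed acyclic graph on $[N]$ and, for each node $j$ and environment $k\in[K]$, a label $v_j(k)$. The label names the *version* of mechanism $j$ used in environment $k$. For $V\subseteq[K]$ with $|V|\ge2$, the *invariant block* is
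$$A_V=\{j:\ v_i\text{ is constant on }V\text{ for }i=j\text{ and for every ancestor }i\text{ of }j\}.$$

The block $A_V$ contains the ancestors of its members. It is the intersection of the blocks $A_{\{k,l\}}$ over pairs in $V$.

**Definition 2.2 (Models).** Let the context $w\in[0,1]^q$ have an arbitrary Borel law $\mu$. A *model* $\theta$ assigns to each node $j$ and version $v$ a conditional density $\theta_{j,v}(z_j\mid z_{\mathrm{pa}(j)},w)$, which is strictly positive and $C^\infty$ on the closed cube of its arguments. We put
$$p^k_\theta(z\mid w)=\prod_{j\in[N]}\theta_{j,v_j(k)}(z_j\mid z_{\mathrm{pa}(j)},w).$$

The set $\Theta$ of models is convex. In the $C^\infty$ topology it is an open subset of a closed affine subspace of a Fréchet space, so Baire's theorem applies. A property is *generic* if it holds on a dense $G_\delta$ subset of $\Theta$.

**Assumption 2.1 (Data generating process).** In environment $k$, the pair $(z,w)$ has law
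$$s_k(z)\,p^k_\theta(z\mid w)\,dz\,\mu(dw),$$
where $s_k>0$ is measurable. The observable is $x=f_k(z)$ for a Borel map $f_k$ into a Euclidean space. The learner knows only the law of $(x,w)$ in each environment.

We write $\mathbb E_k$ for expectation in environment $k$, and call the process *unweighted* if every $s_k$ equals $1$.

> **Intuition:** Environments differ by soft interventions on unknown sets of nodes, and $A_V$ collects the nodes that these interventions cannot reach. The weights $s_k$ allow additional covariate shift. They also let a label be an effect of the invariant latents (Section 4).

**Definition 2.3 (Test space).** A *test space* is a linear subspace $\mathcal T\subseteq L^\infty(\mu)$ that contains the constants.

> **Problem setting.** For which test spaces does matching the relation between code and context across environments force the code to be a function of $z_{A_V}$?

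## 3 Identifiability Theory via Test Spaces

**High-level overview.** We state two alternative invariance constraints and a sufficiency constraint, none of which refers to the unobserved block. Each test function gives one linear equation on functions of the latents. Generically, infinitely many such equations imply invariance under *every* choice of mechanisms allowed by the design. Finitely many leave room to deform the encoder.

**Constraint 3.1 (Predictive invariance).** Borel encoders $g_k$, $k\in V$, take values in a common $\mathbb R^m$. The laws of $g_k(x)$ in their respective environments have the same null sets. For each $\tau\in\mathcal T$ there is a Borel function $\pi_\tau$ such that
$$\mathbb E_k[\tau(w)\mid g_k(x)]=\pi_\tau(g_k(x))\qquad\text{for all }k\in V.$$

In the unweighted case this holds whenever the conditional law of $g_k(x)$ given $w$ does not depend on $k$. There, one may instead match only means.

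**Constraint 3.2 (Mean invariance).** The process is unweighted, the codes are integrable, and $\mathbb E_k[\tau(w)g_k(x)]$ does not depend on $k\in V$ for any $\tau\in\mathcal T$.

We call encoders *invariant on $V$* if they satisfy at least one of these two constraints.

**Constraint 3.3 (Sufficiency).** Given that each $f_k$ is a diffeomorphism onto its image $\mathcal X^k$, each $g_k$ is a diffeomorphism from $\mathcal X^k$ onto $\mathcal Z$.

A *selection of size $m$* for $V$ picks an ordered list of $m$ distinct coordinates of each $g_k$, $k\in V$. It *block-identifies* $z_A$ if each selected code is a diffeomorphic function of $z_A$ (von Kügelgen et al., 2021).

**Theorem 3.1 (Generic identifiability of all invariant blocks).** *Fix a design, a context law and a test space with $\dim\mathcal T=\infty$. For generic $\theta$, the following hold simultaneously for all weights, all mixing functions and all $V$.*

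1. *If Borel encoders are invariant on $V$, there is a single Borel function $h$ such that*
$$g_k(f_k(z))=h(z_{A_V})\qquad\text{for a.e. }z\text{ and all }k\in V.$$
2. *Under Constraint 3.3, a selection that is invariant on $V$ has size at most $|A_V|$. If its size is $|A_V|$, it block-identifies $z_{A_V}$, through the same diffeomorphism in every environment of $V$. This size is attainable whenever the weights $s_k$, $k\in V$, depend only on $z_{A_V}$.*
3. *In the unweighted case, choose encoders satisfying Constraint 3.3 and a possibly empty invariant selection for every $V$, so as to maximize the sum of the selection sizes. Every maximizer block-identifies all nonempty blocks $z_{A_V}$.*

> **Discussion:** Part 1 proves (H1), and extends it from smooth to measurable encoders. Part 2 replaces (H2) by invertibility, and part 3 removes (H3). Genericity concerns the mechanisms alone, so the mixing functions may be chosen adversarially afterwards. Two environments and a scalar context are enough for any latent dimension.

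**What about finitely many tests?** In that case the conclusion fails, even for smooth invertible encoders and known block size.

**Theorem 3.2 (Generic non-identifiability).** *Let $\dim\mathcal T<\infty$, let the process be unweighted, and suppose that $A=A_V$ is neither empty nor $[N]$. For every $\theta$ in an open dense subset of $\Theta$, there is a diffeomorphism $\Psi$ of $\mathcal Z$ such that $\Psi(z)_A$ is not a function of $z_A$, and yet*
$$\mathbb E_k[\tau(w)\,\varphi(\Psi(z)_A)]=\mathbb E_k[\tau(w)\,\varphi(z_A)]\tag{1}$$
*for all $k\in V$, all $\tau\in\mathcal T$ and all bounded Borel $\varphi$.*

Both invariance constraints depend only on the numbers in (1), and $z_A$ satisfies both. For diffeomorphic mixing, the encoders $g_k=\Psi\circ f_k^{-1}$ with the selection $A$ therefore satisfy all three constraints on $V$ without identifying the block. If the mixing is shared, so is this encoder. Thus, for a nontrivial block, **(H1) holds generically if and only if $\dim\mathcal T=\infty$.**

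It is also necessary to let the context enter the mechanisms of every node.

**Proposition 3.3 (The context must reach every node).** *Let the process be unweighted and let $f_k,f_l$ be injective. If the mechanisms of some node $j$ in environments $k$ and $l$ do not depend on $w$, then the conclusion of Theorem 3.1(1) fails for $V=\{k,l\}$.*

**What can finitely many contexts achieve?** They identify the block approximately. Consider two unweighted environments, $A=A_{\{1,2\}}$, and $L$ values of the context. We draw the mechanisms at random, requiring only continuity.

For $\nu\in\mathbb Z^N$, put $e_\nu(z)=e^{2\pi\mathrm i\nu\cdot z}$ and $\langle\nu\rangle=\prod_i(1+|\nu_i|)$. Let $\Gamma_j$ be the set of $\nu$ supported in $\{j\}\cup\mathrm{pa}(j)$ with $\nu_j\ne0$. Fix $t>1$ and set $\kappa=(2\sum_\nu\langle\nu\rangle^{-t})^{-1}$.

**Assumption 3.1 (Random mechanisms).** Independently for each node $j$, version and context, the mechanism is
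$$1+\kappa\sum_{\nu\in\Gamma_j}\langle\nu\rangle^{-t}\,\xi_\nu\,e_{-\nu}(z).$$
The $\xi_\nu$ are uniform on the unit circle and independent, except that $\xi_{-\nu}=\overline{\xi_\nu}$.

These are conditional densities with values in $[1/2,3/2]$. Let $\psi=(\psi_1,\psi_2)$, where $\psi_k\in L^2(\mathcal Z)$ is one coordinate of $g_k\circ f_k$, with Fourier coefficients $\hat\psi_k(\nu)$. Define
$$\begin{aligned}
\mathrm{leak}(\psi)^2&=\|\psi_1-\Pi_A\psi_1\|_2^2+\|\psi_2-\Pi_A\psi_2\|_2^2+\|\Pi_A(\psi_1-\psi_2)\|_2^2,\\
\mathrm{def}(\psi)^2&=\frac1L\sum_w\big(\mathbb E_1[\psi_1(z)\mid w]-\mathbb E_2[\psi_2(z)\mid w]\big)^2,\\
E_M(\psi)^2&=\sum_{k=1,2}\ \sum_{\langle\nu\rangle>M}|\hat\psi_k(\nu)|^2 .
\end{aligned}$$
These measure the failure of Theorem 3.1(1), the defect in invariance, and the high-frequency content of the code.

**Theorem 3.4 (Stable identification).** *There is $C=C(N,t)$ with the following property. Let $M\ge2$, $0<\delta\le1/2$ and $L\ge CM(\log M)^{N-1}\log(M/\delta)$. Under Assumption 3.1, with probability at least $1-\delta$,*
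$$\mathrm{leak}(\psi)\le C\big(E_M(\psi)+M^t\,\mathrm{def}(\psi)\big)\qquad\text{for all }\psi_1,\psi_2\in L^2(\mathcal Z).$$

For $\beta>0$, let $\mathcal B^\beta$ be the periodic Sobolev ball of real functions $u$ with $\sum_\nu(1+|\nu|^2)^\beta|\hat u(\nu)|^2\le1$.

**Corollary 3.5 (Rates).** *With constants depending only on $N,t,\beta,\delta$, the following hold.*

1. *Under Assumption 3.1, for $L\ge2$ and with probability at least $1-\delta$, all $\psi_1,\psi_2\in\mathcal B^\beta$ with zero defect have leak at most $CL^{-\beta/N}(\log L)^\beta$.*
2. *If $A\neq[N]$, then for any mechanisms whatsoever, some $\psi_1=\psi_2\in\mathcal B^\beta$ has zero defect and leak at least $cL^{-\beta/N}$.*
3. *Let $\beta>N/2$, and let $\widehat{\mathrm{def}}$ use sample means of $n$ independent observations per context and environment. Under the hypotheses of Theorem 3.4, with probability at least $1-2\delta$, all $\psi_1,\psi_2\in\mathcal B^\beta$ satisfy*
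$$\mathrm{leak}(\psi)\le C\big(M^{-\beta/N}+M^t(\widehat{\mathrm{def}}(\psi)+n^{-1/2})\big).$$

A small leak says that the code contains little besides $z_A$. Under a quantitative form of Constraint 3.3, it also contains nearly all of $z_A$.

**Proposition 3.6 (Approximate sufficiency).** *Let $\Psi:\mathcal Z\to\mathcal Z$ be a $\Lambda$-bi-Lipschitz bijection. Let $H$ consist of $|A|\ge1$ of its coordinates, and put $\gamma=\sup|H-\Pi_AH|$. Then, for all $z,z'\in\mathcal Z$,*
$$|z_A-z'_A|\le C(N,\Lambda)\,\big(|H(z)-H(z')|+\gamma\big).$$

> **Discussion:** Theorem 3.4 does not require periodic codes. For Lipschitz codes, one integration by parts gives $E_M\le CM^{-1/(2N)}$. Bounded Lipschitz functions also satisfy $\|u\|_\infty\le C\|u\|_2^{2/(N+2)}$, so the leak controls $\gamma$. For bi-Lipschitz encoders, both halves of block-identifiability therefore hold approximately, with polynomial error bounds.

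## 4 Related Works and Special Cases

**Multiview CRL.** The results of von Kügelgen et al. (2021) and Yao et al. (2024) use paired views. In our setting, Theorem 3.1 replaces pairing by a common real covariate. Unpaired shared components were identified under linear mixing by Timilsina et al. (2024). The idea of aligning domains through a common auxiliary variable appears in Shrestha and Fu (2024), without private latents, and in Xi et al. (2024), where the private noise is unaffected by that variable. Here the private latents respond to the context and may be caused by the shared ones.

**Interventional CRL.** Ahuja et al. (2024) identify a marginally invariant block under polynomial mixing. For general mixing, they use support invariance over many random domains to exclude a finitely parametrized family of encoders. Huang et al. (2026, Thm. 3.2) treat diffeomorphic mixing with invertible encoders, as we do, but assume a form of (H1). Theorem 3.2 shows that (H1) is generically false for marginal invariance in our model class. Our criterion of maximizing the number of invariant coordinates follows the sharing regularizer of Yao et al. (2024) and the minimum-code criterion of Cao et al. (2026), both designed for paired data.

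**Temporal CRL.** Take $w$ to be the previous latent state and $\mathcal T=L^\infty(\mu)$. Under a shared injective mixing, functions of $w$ are functions of the previous observation. Transition invariance between two regimes then generically identifies the non-descendants of the targets. In contrast to Lippe et al. (2023), instantaneous effects require neither known targets nor partially perfect interventions, although our conclusion concerns blocks only.

Without instantaneous edges, the blocks can be made singletons. Take $K\ge3$ with $\binom K{\lceil K/2\rceil}\ge N$, and distinct sets $V_j$ of size $\lceil K/2\rceil$. Give node $j$ one version on $V_j$ and a separate version in each other environment. Then $A_{V_j}=\{j\}$, so $\log_2N+O(\log\log N)$ environments identify every latent.

**Domain generalization.** Consider the causal model $p_k(a)\,p(y\mid a)\,p_k(b\mid a,y)$. It has the form of Assumption 2.1 with $w=y$: write $p_1(a)p(dy\mid a)=\mu(dy)p(a\mid y)$ and set $s_k=p_k(a)/p_1(a)$. With shared mixing and a shared encoder, the condition on null sets is automatic.

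Arjovsky et al. (2019, Sec. 4.2) asked for a nonlinear notion of general position, and for an account of when two environments suffice. Rosenfeld et al. (2021) gave negative results for binary labels, and Lu et al. (2021) gave positive results for exponential families. Theorem 3.1 answers both questions, in the topological sense of genericity, when the entire conditional law of a continuous label is matched. Theorem 3.2 shows that matching finitely many conditional moments does not suffice.

**Techniques.** Genericity of completeness for a single conditional distribution is known in econometrics (Andrews, 2017; Chen et al., 2014). Lemma A.2 is an analogue for several distributions that share factors of a causal factorization, tested against an arbitrary subspace. Its use of polynomial dependence along segments recalls proofs of generic faithfulness (Meek, 1995; Boeken et al., 2024). The frequency splitting in Theorem 3.4 is adapted from Krieg and Ullrich (2021).

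## 5 Conclusion

For the distributional invariances studied here, the central hypothesis of the invariance principle is generically true with an infinite-dimensional test space and generically false otherwise. Finitely many contexts still give stable approximate identification.

The results have limits. They do not cover every abstract invariance allowed by Yao et al. (2025), and score and support invariance are left out. Genericity in the nonparametric class says nothing about a fixed parametric subfamily. Optimality in $L$ is proved for mean matching, and we make no optimality claim in the sample size.

## Appendix A: Proofs

### A.1 Proof for Theorem 3.1

Let $\mathcal H\subset\Theta$ be the set of models that do not depend on $w$. Freezing the context in a model $\theta$ gives $\theta(w)\in\mathcal H$. In the Banach space $C([0,1]^N)^K$, define
$$P(\eta)=(p^1_\eta,\dots,p^K_\eta),\qquad I_\tau(\theta)=\int\tau(w)P(\theta(w))\,\mu(dw).$$
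Let $S(\theta)$ be the closure of the linear space $\{I_\tau(\theta):\tau\in\mathcal T\}$. The argument has three steps.

1. Generically, $S(\theta)$ contains $P(\eta)$ for every $\eta\in\mathcal H$.
2. Two functions whose expectations agree under every $\eta\in\mathcal H$ are the same function of the invariant block.
3. Invariant encoders produce such pairs of functions.

**Lemma A.1 (Gluing mechanisms).** *Let $\tau_1=1,\tau_2,\dots,\tau_D$ be linearly independent in $L^\infty(\mu)$. There is an invertible $D\times D$ matrix $R$ with the following property. For any $\eta_1,\dots,\eta_D\in\mathcal H$, there is a sequence of models $\theta$, with every $\theta(w)$ in the convex hull of the $\eta_r$, along which $I_{\tau_i}(\theta)\to\sum_rR_{ir}P(\eta_r)$ for all $i$.*

*Proof.* For a Borel set $U$, put $b(U)=(\int_U\tau_i\,d\mu)_{i\le D}$. By independence of the $\tau_i$, these vectors span $\mathbb R^D$. Finitely many of them span, so the vectors of the cells of some finite partition also span.

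The vector $b([0,1]^q)$ is nonzero because $\tau_1=1$. Complete it to a basis with the vectors of $D-1$ cells $U_1,\dots,U_{D-1}$, and let $U_D$ be the complement of their union. Then $R_{ir}=\int_{U_r}\tau_i\,d\mu$ defines an invertible matrix.

Approximate each indicator $1_{U_r}$, $\mu$-almost everywhere, by positive smooth functions. Dividing by their sum gives smooth partitions of unity $(\chi_r)$ with the same limits. Take $\theta(w)=\sum_r\chi_r(w)\eta_r$ and apply dominated convergence. ∎

**Lemma A.2 (Generic spanning).** *If $\dim\mathcal T=\infty$, then $P(\mathcal H)\subseteq S(\theta)$ for generic $\theta$.*

*Proof.* Let $\mathcal H_n$ consist of the $\eta\in\mathcal H$ whose mechanisms are polynomials of degree at most $n$. Let $\Theta_n$ consist of the $\theta$ with $\theta(w)\in\mathcal H_n$ for all $w$. Both sets are convex and increase with $n$.

Polynomials are $C^\infty$-dense on a closed cube. An approximating polynomial $Q$ is normalized by subtracting $\int Q\,dz_j-1$, and close approximations remain positive. Hence $\bigcup_n\Theta_n$ is dense in $\Theta$, and $\bigcup_n\mathcal H_n$ is dense in $\mathcal H$.

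The space $S_n=\operatorname{span}P(\mathcal H_n)$ has finite dimension $D$, and $I_\tau(\theta)\in S_n$ for $\theta\in\Theta_n$. Choose a basis $P(\eta_1),\dots,P(\eta_D)$ with $\eta_r\in\mathcal H_n$, and independent tests $\tau_1=1,\dots,\tau_D$ in $\mathcal T$. For $\theta\in\Theta_n$, let $d(\theta)$ be the determinant of $(I_{\tau_i}(\theta))_{i\le D}$ in this basis.

Lemma A.1 gives $\theta^*\in\Theta_n$ with $d(\theta^*)\ne0$. For any $\theta\in\Theta_n$, the map $\lambda\mapsto d((1-\lambda)\theta+\lambda\theta^*)$ is a polynomial that is nonzero at $1$. It is therefore nonzero for all small $\lambda>0$. Consequently,
$$\{\theta\in\Theta_n:S(\theta)=S_n\}\ \text{ is dense in }\Theta_n.\tag{2}$$

For $\eta\in\bigcup_n\mathcal H_n$ and $r\in\mathbb N$, set
$$O_{\eta,r}=\{\theta:\ \|I_\tau(\theta)-P(\eta)\|<1/r\text{ for some }\tau\in\mathcal T\}.$$
This set is open because each $I_\tau$ is continuous. It contains the set in (2) for all large $n$, so it is dense. Intersect these sets over all $r$ and over a countable dense family of $\eta$. On the resulting dense $G_\delta$ set, the claim follows because $P$ is continuous and $S(\theta)$ is closed. ∎

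**Lemma A.3 (Isolation of the invariant block).** *Let $A=A_{\{k,l\}}$ and $\psi,\psi'\in L^1(\mathcal Z)$. If $\int\psi\,p^k_\eta=\int\psi'p^l_\eta$ for all $\eta\in\mathcal H$, then $\psi=\psi'=\Pi_A\psi$ almost everywhere.*

*Proof.* By mixing with uniform densities and passing to the limit, the identity extends to nonnegative smooth mechanisms.

Let $y$ and $y'$ be Lebesgue points of $\psi$ and $\psi'$ respectively, with $y_A=y'_A$ and $y_j\ne y'_j$ for all $j\notin A$. Let $\zeta_\rho$ be a standard mollifier supported in $[-\rho,\rho]$. For small $\rho$, choose the mechanisms of node $j$ as follows.

- If $j\in A$, use $\zeta_\rho(z_j-y_j)$.
- If $v_j(k)\ne v_j(l)$, use $\zeta_\rho(z_j-y_j)$ for version $v_j(k)$ and $\zeta_\rho(z_j-y'_j)$ for version $v_j(l)$.
- Otherwise $j$ has a parent $i\notin A$. Take a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ near $y_i$ and $0$ near $y'_i$. For the shared version, use
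$$\chi(z_i)\,\zeta_\rho(z_j-y_j)+(1-\chi(z_i))\,\zeta_\rho(z_j-y'_j).$$

Versions used by neither environment are arbitrary. Induction along a topological order shows that, for small $\rho$,
$$p^k_\eta(z)=\prod_j\zeta_\rho(z_j-y_j),\qquad p^l_\eta(z)=\prod_j\zeta_\rho(z_j-y'_j).$$
Letting $\rho\to0$ gives $\psi(y)=\psi'(y')$.

Almost every triple $(y_A,y_{A^c},y'_{A^c})$ satisfies the conditions above. Integrating out $y'_{A^c}$ gives $\psi=\Pi_A\psi'$, and integrating out $y_{A^c}$ gives $\psi'=\Pi_A\psi$. The claim follows. ∎

*Proof of Theorem 3.1.* Fix $\theta$ as in Lemma A.2. Suppose $\psi,\psi'\in L^1(\mathcal Z)$ satisfy
$$\iint\tau(w)\big[\psi(z)p^k_\theta(z\mid w)-\psi'(z)p^l_\theta(z\mid w)\big]\,dz\,\mu(dw)=0\quad\text{for all }\tau\in\mathcal T.\tag{3}$$
The continuous functional $(u_1,\dots,u_K)\mapsto\int\psi u_k-\int\psi'u_l$ then vanishes on $S(\theta)$, hence on $P(\mathcal H)$. By Lemma A.3, $\psi$ and $\psi'$ are the same function of $z_{A_{\{k,l\}}}$.

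**Part 1.** Put $h_k=g_k\circ f_k$ and fix distinct $k,l\in V$. Under Constraint 3.2, corresponding coordinates of $h_k$ and $h_l$ satisfy (3) directly.

Under Constraint 3.1, let $Q_k,Q_l$ be the laws of the two codes, and let $r_k,r_l$ be their densities with respect to $Q_k+Q_l$. The laws are equivalent, so we may take both densities to have values in $(0,1)$. For bounded Borel $u$,
$$\mathbb E_k[\tau(w)\,(r_lu)(h_k(z))]=\int\pi_\tau\,u\,r_kr_l\,d(Q_k+Q_l)=\mathbb E_l[\tau(w)\,(r_ku)(h_l(z))].$$
The weights are integrable because the densities $p^k_\theta$ are bounded below. Thus (3) holds for
$$\psi=s_k\cdot(r_lu)\circ h_k,\qquad\psi'=s_l\cdot(r_ku)\circ h_l.$$
Apply this once with a Borel isomorphism $u:\mathbb R^m\to(0,1)$ and once with the constant $1$, and divide. The positive factors $s_k\cdot r_l\circ h_k$ and $s_l\cdot r_k\circ h_l$ cancel. Hence $u\circ h_k$ and $u\circ h_l$ are the same function of $z_{A_{\{k,l\}}}$, and so are $h_k$ and $h_l$.

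Under either constraint, all $h_k$ with $k\in V$ therefore agree almost everywhere. For the Borel isomorphism $u$, the bounded function $u\circ h_k$ is fixed by the averaging operator of each pair in $V$. Since $\Pi_A\Pi_{A'}=\Pi_{A\cap A'}$, it is fixed by $\Pi_{A_V}$.

**Part 2.** Let $H_k$ be the $m$ selected coordinates of the diffeomorphism $g_k\circ f_k$. It is a submersion of $\mathcal Z$ onto $(0,1)^m$ with connected fibres. By part 1 and continuity, $H_k(z)=h(z_{A_V})$ everywhere, with $h$ smooth and independent of $k$. Then $h$ is a surjective submersion, so $m\le|A_V|$.

If $m=|A_V|$, then $h$ is a local diffeomorphism and has discrete fibres. The fibre $H_k^{-1}(y)=h^{-1}(y)\times(0,1)^{N-m}$ is connected, so $h^{-1}(y)$ is a single point. Hence $h$ is a diffeomorphism.

For attainability, take $g_k=f_k^{-1}$ and select $A_V$. The block contains the ancestors of its members, so $(z_{A_V},w)$ has density $s_k(z_{A_V})\prod_{j\in A_V}\theta_{j,v_j(k)}$. The product does not depend on $k\in V$. This gives Constraint 3.1, and also Constraint 3.2 in the unweighted case.

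**Part 3.** The encoders $f_k^{-1}$ attain all the bounds of part 2 at once. Every maximizer must therefore attain each of them, and part 2 applies. ∎

### A.2 Proofs for the Negative Results

*Proof of Theorem 3.2.* Write $z=(a,b)$ with $a=z_A$, and let $a^\circ$ be the centre of the $a$-cube. Keep one environment of $V$ for each distinct tuple of versions. This loses nothing, since equal tuples give equal laws. Take a basis $\tau_1=1,\dots,\tau_D$ of $\mathcal T$, and enumerate the smooth functions
$$z\mapsto\int\tau_i(w)p^k_\theta(z\mid w)\,\mu(dw),\qquad k\in V,\ i\le D,$$
as $q_1,\dots,q_J$.

**Step 1: the functions $q_i(a^\circ,\cdot)$ are linearly independent on an open dense set of models.** Their Gram determinant is continuous in $\theta$ and polynomial along segments. As in Lemma A.2, it suffices to find one model where it is nonzero.

Choose $\eta_1,\dots,\eta_D\in\mathcal H$ with uniform mechanisms on $A$. For each $j\notin A$, let the mechanisms $(\eta_r)_{j,v}$ depend on $z_j$ only and be linearly independent as $(r,v)$ varies. The functions $p^k_{\eta_r}(a^\circ,\cdot)$, indexed by $(k,r)$, are distinct tensor products of members of independent families, so they are independent. The matrix $R$ in Lemma A.1 is invertible, so that lemma supplies the required model.

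**Step 2: a deformation that the tests do not detect.** Fix $\theta$ as in Step 1. By independence, there are compactly supported smooth functions $\phi_1,\dots,\phi_J$ of $b$ with $\int q_i(a^\circ,b)\phi_r(b)\,db=\delta_{ir}$. Choose a further compactly supported smooth $\phi_0$ outside their span.

Let $e$ be the first unit vector in the $a$-coordinates. For $a$ near $a^\circ$ and small $(\sigma,c)\in\mathbb R\times\mathbb R^J$, define
$$G_i(a,\sigma,c)=\int\!\int_0^{\sigma\phi_0(b)+\sum_rc_r\phi_r(b)}q_i(a+\lambda e,b)\,d\lambda\,db .$$
We have $G(a,0,0)=0$, and $\partial_cG(a^\circ,0,0)$ is the identity matrix. The implicit function theorem gives a smooth $c(a,\sigma)$ near $(a^\circ,0)$ with $G(a,\sigma,c(a,\sigma))=0$ and $c(a,0)=0$.

Take a smooth bump $\chi$ supported close to $a^\circ$, with $\chi(a^\circ)=1$. For small $\varepsilon>0$, put
$$u(a,b)=\varepsilon\chi(a)\phi_0(b)+\sum_rc_r(a,\varepsilon\chi(a))\,\phi_r(b),$$
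extended by zero. This function is smooth and compactly supported in $\mathcal Z$, and it tends to zero in $C^1$ as $\varepsilon\to0$. Hence $T(a,b)=(a+u(a,b)e,\ b)$ is a diffeomorphism of $\mathcal Z$ for small $\varepsilon$. Set $\Psi=T^{-1}$.

**Step 3: verification.** By construction, $\int\!\int_0^{u(a,b)}q_i(a+\lambda e,b)\,d\lambda\,db=0$ for every $a$. Differentiating in the direction $e$ gives
$$\int q_i(T(a,b))\,(1+\partial_eu(a,b))\,db=\int q_i(a,b)\,db .$$
The factor $1+\partial_eu$ is the Jacobian determinant of $T$. Multiplying by $\varphi(a)$, integrating in $a$ and substituting $z=T(a,b)$ on the left gives (1).

Finally, $\Psi(a,b)=(a,b)$ whenever $b$ is near the boundary of its cube. If $\Psi(a,b)_A$ did not depend on $b$, it would equal $a$ everywhere, which forces $u=0$. But $u(a^\circ,\cdot)\ne0$ by the choice of $\phi_0$. ∎

*Proof of Proposition 3.3.* Let $F_k(z_j\mid z_{\mathrm{pa}(j)})$ and $F_l(z_j\mid z_{\mathrm{pa}(j)})$ be the conditional distribution functions of the two mechanisms. Injective Borel maps have Borel inverses, so we may use the code $F_k$ in environment $k$ and the code $1-F_l$ in environment $l$. Both codes are uniform and independent of $w$, so both invariance constraints hold. One code increases strictly in $z_j$ and the other decreases strictly, so they are not the same function. ∎

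### A.3 Proofs for Finitely Many Contexts

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Thm. 1.1). Let $Y_1,\dots,Y_L$ be independent copies of $Y\in\mathbb C^d$ with $|Y|^2\le B$, and put $G=L^{-1}\sum_wY_wY_w^*$.

- If $\mathbb E\,YY^*\succeq\alpha I$, then $\Pr[\lambda_{\min}(G)\le\alpha/2]\le d\,e^{-\alpha L/(8B)}$.
- If $\mathbb E\,YY^*\preceq\alpha I$, then $\Pr[\lambda_{\max}(G)\ge2e\alpha]\le d\,2^{-\alpha L/B}$.

*Proof of Theorem 3.4.* Constants depend only on $N$ and $t$.

**Step 1: linearization.** For one context, put $X_{k,\nu}=\int e_\nu(z)\,p^k(z\mid w)\,dz$. If $\nu$ is supported in $A$, then $X_{1,\nu}=X_{2,\nu}$, because $z_A$ has the same conditional law in both environments.

Let $\mathcal I$ contain $(1,\nu)$ for every $\nu$, and $(2,\nu)$ for every $\nu$ not supported in $A$. For $\nu$ supported in $A$, put $b_{1,\nu}=\hat\psi_1(\nu)-\hat\psi_2(\nu)$. For other $\nu$, put $b_{1,\nu}=\hat\psi_1(\nu)$ and $b_{2,\nu}=-\hat\psi_2(\nu)$. By Parseval's identity,
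$$\mathbb E_1[\psi_1\mid w]-\mathbb E_2[\psi_2\mid w]=\sum_{\mathcal I}b_{k,\nu}X_{k,\nu},\qquad\|b\|_2=\mathrm{leak}(\psi).$$

**Step 2: bounds on the features.** We claim that, for all finitely supported complex $b$,
$$|X_{k,\nu}|\le C\langle\nu\rangle^{-t},\qquad
c\sum_{\mathcal I}\frac{|b_{k,\nu}|^2}{\langle\nu\rangle^{2t}}\le\mathbb E\Big|\sum_{\mathcal I}b_{k,\nu}X_{k,\nu}\Big|^2\le C\sum_{\mathcal I}\frac{|b_{k,\nu}|^2}{\langle\nu\rangle^{2t}}.\tag{4}$$
Put $a_0=\xi_0=1$, and $a_\nu=\kappa\langle\nu\rangle^{-t}$ for $\nu\neq0$. Multiplying out the mechanisms gives the absolutely convergent expansion
$$X_{k,\nu}=\sum_{\substack{\nu^1+\dots+\nu^N=\nu\\ \nu^j\in\Gamma_j\cup\{0\}}}\ \prod_ja_{\nu^j}\,\xi^{\,j,v_j(k)}_{\nu^j}.$$
Since $t>1$, the convolution of $(1+|n|)^{-t}$ with itself on $\mathbb Z$ is at most $C(1+|n|)^{-t}$. Applying this repeatedly in each coordinate proves the first bound.

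The monomials in the $\xi$'s that occur here have modulus one, and any two are identical or orthogonal. Each monomial determines $\nu$. Features with different $\nu$ are therefore orthogonal. At most two indices share a given $\nu$, which gives the upper bound in (4).

For the lower bound, by Bessel's inequality it suffices to find, for each $(k,\nu)\in\mathcal I$, a monomial of $X_{k,\nu}$ that has coefficient at least $c\langle\nu\rangle^{-t}$ and occurs in no other feature indexed by $\mathcal I$. Start from $\nu^i=\nu_i\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. If $\nu$ is supported in $A$, this monomial works.

Otherwise, choose $j\notin A$ with $\nu_j\ne0$. Choose a directed path, possibly of length zero, that leads to $j$ from a node $i_0$ with $v_{i_0}(1)\ne v_{i_0}(2)$. For each edge $i\to i'$ of the path, pick $\sigma\in\{\pm1\}\setminus\{\nu_i\}$, subtract $\sigma\mathbf e_i$ from $\nu^i$, and add it to $\nu^{i'}$.

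The sum of the $\nu^i$ is unchanged, and $\nu^i\in\Gamma_i$ for each node of the path. Also $\prod_i\langle\nu^i\rangle\le4^N\langle\nu\rangle$, so the coefficient is at least $\kappa^N4^{-Nt}\langle\nu\rangle^{-t}$. The monomial involves version $v_{i_0}(k)$ of node $i_0$, so it does not occur in the other environment. This proves (4).

**Step 3: concentration.** Put $M_*=M(\log M)^{N-1}$. Induction on $N$ and summation over dyadic shells give
$$\#\{\nu:\langle\nu\rangle\le M\}\le CM_*,\qquad\sum_{\langle\nu\rangle>M}\langle\nu\rangle^{-2t}\le CM_*M^{-2t}.\tag{5}$$
Split $b=b'+b''+b'''$ according to $\langle\nu\rangle\le M$, $M<\langle\nu\rangle\le M^3$ and $\langle\nu\rangle>M^3$. Let $\|b\|_L$ be the root mean square of $\sum b_{k,\nu}X_{k,\nu}$ over the $L$ contexts. This is a seminorm.

Apply the first Chernoff bound to $Y=(\langle\nu\rangle^tX_{k,\nu})$ on the first range. Apply the second to $Y=(M^tX_{k,\nu})$ on the second range. By (4) and (5), both vectors have $|Y|^2\le CM_*$ and dimension at most $CM^4$. Their second-moment matrices are at least $cI$ and at most $CI$, respectively.

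For $L\ge CM_*\log(M/\delta)$, it follows that with probability at least $1-\delta$, simultaneously for all $b$,
$$\|b'\|_L\ge cM^{-t}\|b'\|_2,\qquad\|b''\|_L\le CM^{-t}\|b''\|_2 .$$
On the third range, use the Cauchy–Schwarz inequality and (5) at $M^3$. Since $3-6t<-2t$, this gives $\|b'''\|_L\le CM^{-t}\|b'''\|_2$ deterministically.

**Step 4: conclusion.** For the vector $b$ of Step 1, we have $\|b\|_L=\mathrm{def}(\psi)$. The triangle inequality yields
$$\|b'\|_2\le C\big(M^t\,\mathrm{def}(\psi)+\|b''\|_2+\|b'''\|_2\big).$$
Both $\|b''\|_2$ and $\|b'''\|_2$ are at most $\sqrt2\,E_M(\psi)$. Adding the three parts proves the theorem. ∎

*Proof of Corollary 3.5.* If $\langle\nu\rangle>M$, then $1+|\nu|^2\ge M^{2/N}/2$. Hence $E_M(\psi)\le CM^{-\beta/N}$ on $\mathcal B^\beta$. Part 1 follows from Theorem 3.4 with $M=cL/(\log L)^N$. Bounded values of $L$ are absorbed in the constant.

For part 2, fix $j\notin A$ and put $r=\lceil L^{1/N}\rceil+1$. The real trigonometric polynomials with frequencies satisfying $\|\nu\|_\infty\le r$ and $\nu_j\ne0$ form a space of dimension $2r(2r+1)^{N-1}>2L$. Some nonzero $u$ in this space has zero conditional mean in both environments and all $L$ contexts. Scale $u$ to Sobolev norm one. Then $\Pi_Au=0$ and $\|u\|_2\ge(1+Nr^2)^{-\beta/2}$, so $\psi_1=\psi_2=u$ works.

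For part 3, point evaluations are uniformly bounded functionals on the Sobolev space, because $\beta>N/2$. In each context and environment, the error of the sample mean is thus an average of $n$ independent, centred, bounded elements of the dual Hilbert space. Its expected squared norm is at most $C/n$. Averaging over contexts gives
$$\mathbb E\sup_{\psi_1,\psi_2\in\mathcal B^\beta}|\mathrm{def}(\psi)-\widehat{\mathrm{def}}(\psi)|^2\le C/n .$$
Markov's inequality and Theorem 3.4 complete the proof. ∎

*Proof of Proposition 3.6.* Put $m=|A|$ and take any $\rho>|H(z)-H(z')|+\gamma$. It suffices to show that $|z_A-z'_A|\le C\rho$, and we may assume $\rho<1$.

Pull back the segment from $\Psi(z)$ to $\Psi(z')$ to a path in $\mathcal Z$. Along this path, $|H-H(z)|\le\rho$. Let $U\subseteq(0,1)^m$ be the $\rho$-neighbourhood of the projection of the path to the $A$-coordinates. Slicing along the coordinate in which $z_A$ and $z'_A$ differ most gives
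$$\operatorname{vol}(U)\ge c\,\rho^{m-1}|z_A-z'_A|.$$

Changing the coordinates outside $A$ changes $H$ by at most $2\gamma$. Hence $|H-H(z)|\le(\Lambda+3)\rho$ on $U\times(0,1)^{N-m}$. The image of this set under $\Psi$ therefore has volume at most $(2(\Lambda+3)\rho)^m$. Since $\Psi^{-1}$ is $\Lambda$-Lipschitz,
$$\operatorname{vol}(U)\le\Lambda^N\big(2(\Lambda+3)\rho\big)^m.$$
Comparing the two bounds proves the claim. ∎
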